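# Tubes Around a Line Are Asymptotically Optimal Buckets for Grassmannian Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Atev, Wright and Lerman hash a linear subspace by testing whether it lies in a tube around a random line. We ask whether a bucket of another shape can do better. Take a uniformly random pair of subspaces of $\mathbb R^D$ with prescribed dimensions and principal angles, and two sets of measures at most $e^{-a}$ and $e^{-b}$. For $D$ sufficiently large in terms of the other parameters, we prove that two tubes around a common line maximize the probability that both subspaces fall in their sets, up to a factor $\exp(C(a+b+2)^{0.98})$. The constant $C$ is absolute, and the dimensions, angles and measures are arbitrary. In the same regime, this determines the best collision exponent of data-independent hashing when independent uniform subspaces collide with probability at most $1/n$. One scheme attains it for every vector of principal angles. The proof uses a nonlinear logarithmic Sobolev inequality for orthogonally invariant functions of a Gaussian matrix.

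## 1. Extremal Formulation: Hashing with arbitrary buckets

**The question.** Let $G(D,d)$ be the Grassmannian of $d$-dimensional subspaces of $\mathbb R^D$, with uniform probability measure $\mu$. A *tube* around a line $l$ is a set $\{L:\operatorname{dist}_G(l,L)\le\theta_0\}$, where $\operatorname{dist}_G(l,L)$ is the angle between $l$ and $L$. Wang et al. [16] use tubes as buckets and study how the collision probability depends on the principal angles.

Unlike a spherical cap, a tube is not a metric ball when $1<d<D-1$. One might therefore expect the best bucket to change shape with the principal angles. We show that, at exponential scale and in high ambient dimension, it does not.

Fix $1\le k\le d$ and $\theta\in[0,\pi/2]^k$, and put $r_i=\cos\theta_i$. For $D\ge k+d$, let $\mathbb P_\theta$ be the rotation-invariant law on pairs in $G(D,k)\times G(D,d)$ with principal angles $\theta$. All sets are Borel, and $C$ denotes absolute constants.

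**Definition 1.1.** The chi-square rate function is
$$R_k(u)=\sup_{0\le x<1}\tfrac12\big(xu+k\ln(1-x)\big).$$
It vanishes for $u\le k$ and equals $\frac12(u-k-k\ln\frac uk)$ for $u\ge k$. Let $u_k:[0,\infty)\to[k,\infty)$ be its inverse. Define
$$\Lambda_r(x,y)=-\frac12\sum_{i=1}^k\ln\big((1-x)(1-y)-xyr_i^2\big)-\frac{d-k}2\ln(1-y),$$
$$J_r(u,v)=\sup_{x,y}\Big(\frac{xu+yv}2-\Lambda_r(x,y)\Big),\qquad E_r(a,b)=J_r\big(u_k(a),u_d(b)\big).$$
The supremum is over those $x,y\in[0,1)$ for which the logarithms are defined.

**Theorem 1.2.** *Let $a,b\ge0$ and $N=\lceil a+b\rceil+2$. For all $D\ge D_0(k,d,\theta,a,b)$ the following hold.*

1. *If $A\subset G(D,k)$ and $B\subset G(D,d)$ satisfy $\mu(A)\le e^{-a}$ and $\mu(B)\le e^{-b}$, then*
$$\mathbb P_\theta(A\times B)\le\exp\big(-E_r(a,b)+CN^{0.98}\big).$$
2. *There are tubes $A,B$ around a common line that satisfy these measure bounds and*
$$\mathbb P_\theta(A\times B)\ge\exp\big(-E_r(a,b)-CN^{3/4}\big).$$

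The upper bound comes from a Gaussian inequality that holds for every $D$. Write $\gamma$ for the standard Gaussian measure. A set or function on $\mathbb R^{D\times k}$ is *invariant* if it is unchanged by $X\mapsto XO$ for all $O\in O(k)$. Standard Gaussian matrices $X\in\mathbb R^{D\times k}$ and $Y\in\mathbb R^{D\times d}$ are *$r$-correlated* if they are jointly Gaussian, $\mathbb EX_{ji}Y_{ji}=r_i$ for $i\le k$, and all other cross-covariances vanish.

**Theorem 1.3.** *Let $D\ge1$, let $(X,Y)$ be $r$-correlated, and let $a,b,N$ be as above. If $A,B$ are invariant, $\gamma(A)\le e^{-a}$ and $\gamma(B)\le e^{-b}$, then*
$$\mathbb P(X\in A,\ Y\in B)\le\exp\big(-E_r(a,b)+CN^{0.98}\big).$$

A *hashing scheme* is a random pair of measurable maps $h_1:G(D,k)\to\mathbb N$ and $h_2:G(D,d)\to\mathbb N$, drawn independently of the input. Let $p_1(\theta)$ be the probability that $h_1(L_1)=h_2(L_2)$ under $\mathbb P_\theta$. Let $p_2$ be this probability for independent uniform $L_1,L_2$.

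The *tube scheme* draws independent uniform lines $l_1,l_2,\dots$. It labels a subspace by the first $j$ for which the subspace lies in the tube of measure $1/n$ around $l_j$. This combines the buckets of [16], with a wider angle, and the first-hit rule of [2].

**Theorem 1.4.** *Let $n\ge3$, $D\ge D_0(k,d,\theta,n)$, and*
$$\rho(\theta)=\frac{E_r(\ln n,\ln n)}{\ln n}-1,\qquad \varepsilon_n=C(\ln n)^{-0.02}.$$
*Every hashing scheme with $p_2\le1/n$ has $p_1(\theta)\le n^{-\rho(\theta)+\varepsilon_n}$. The tube scheme, which does not depend on $\theta$, has $p_2\le1/n$ and $p_1(\theta)\ge n^{-\rho(\theta)-\varepsilon_n}$.*

We do not estimate $D_0$. Theorem 1.4 concerns collision probabilities and does not bound the time needed to evaluate a hash function.

**Earlier work.** Caps are extremal on the sphere [4], and half-spaces are extremal in Gaussian space [9]. Such inequalities underlie optimal hashing of points [1, 3]. Applied to Theorem 1.3, Borell's inequality [9] sees only the smallest principal angle, and gives no nontrivial bound if that angle is zero.

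Klartag and Regev [13] treat a point in a subspace of dimension $D/2$, for sets of measure at least $\exp(-cD^{1/3})$. That regime lies outside Theorem 1.2. Ellis et al. [10] use a Gaussian coupling to prove level inequalities on compact groups that are sharp up to constants. Over finite fields, Khot, Minzer and Safra [12] describe the poorly expanding sets of the Grassmann graph. We know of no earlier determination of the optimal exponential rate for general principal angles.

Our use of a nonlinear logarithmic Sobolev inequality follows Polyanskiy and Samorodnitsky [15]. Sharp two-set exponents on product spaces appear in [17]. Those results rest on tensorization, whereas ours rests on invariance. Symmetry is known to improve variance inequalities [7], and a linear logarithmic Sobolev inequality for the Wishart law appears in [5]. We also use the semigroup method of Bakry and Émery [6], Gross's differentiation of norms [11], and Föllmer's drift as presented by Lehec [14].

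## 2. Investigation of the Exponent

Let $n\to\infty$ with $d/\ln n\to\kappa\in(0,\infty)$, and let $s>1$ solve $s-1-\ln s=2/\kappa$. We evaluate the exponent in two cases.

**A line inside a subspace.** Take $k=1$ and $\theta=0$. The supremum separates in the variables $x+y$ and $y$. For large $n$ it equals $R_1(u)+R_{d-1}(v-u)$, where $u\sim2\ln n$ and $v\sim ds$. Hence
$$\rho\to\frac{\ln s-\ln(1+\ln s)}{s-1-\ln s}.$$
For comparison, representing subspaces by projection matrices [8] gives this pair correlation $d^{-1/2}$. The exponent of spherical hashing then tends to $1$.

**Equal angles.** Take $k=d$ and $r_i=r\in(0,1)$. By symmetry and concavity the optimum has $x=y$. If $q>0$ solves $s^2-q^2=q(1-r^2)/r$, then
$$\rho\to\kappa\Big(\frac{s-rq}{1-r^2}-1-\frac12\ln\frac qr\Big)-1.$$

The table evaluates these formulas. Its last column is the lower bound $(1-\max r_i)/(1+\max r_i)$ given by Borell's inequality.

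| | $\kappa=0.1$ | $\kappa=1$ | $\kappa=10$ | $\kappa=100$ | Borell |
|---|---|---|---|---|---|
| line inside a subspace | 0.09 | 0.29 | 0.60 | 0.83 | 0 |
| all angles $\pi/4$ | 0.19 | 0.23 | 0.28 | 0.32 | 0.17 |

## 3. Proof of Main Theorems

We build an $r$-correlated pair by alternately adding noise and appending columns. Each operation preserves the desired bound up to a small error. The five lemmas below are proved in the Appendix. Throughout, $N\ge2$ is an integer and $|\cdot|$ is the Euclidean or Frobenius norm.

We allow $k=0$, in which case $R_0(u)=u_+/2$, $u_0(a)=2a$ and $J(u,v)=R_0(u)+R_d(v)$.

**Lemma 3.1.**

1. *$E_r$ is nondecreasing and $1$-Lipschitz in each variable, and $\max(a,b)\le E_r(a,b)\le a+b$.*
2. *Both $J_r(u-w,v-w)-R_k(u-w)$ and $J_r(u-w,v-w)-R_d(v-w)$ are nonincreasing in $w$.*
3. *$|E_r(a,b)-E_{r'}(a,b)|\le4\sqrt{ab}\,\max_i|r_i-r_i'|$.*

Let $T_\tau f(X)=\mathbb E_Zf(e^{-\tau}X+\sqrt{1-e^{-2\tau}}Z)$ be the Ornstein–Uhlenbeck semigroup. For $\sigma>0$, let $f_\sigma$ be the density, relative to $\gamma$, of a Gaussian matrix whose first row has its variance raised to $1+\sigma$. Then $T_\tau f_\sigma=f_{\sigma e^{-2\tau}}$. With $x=\sigma/(1+\sigma)$,
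$$\ln\|f_\sigma\|_q=\frac k2\ln(1-x)-\frac k{2q}\ln(1-qx)\tag{1}$$
if $qx<1$, and the norm is infinite otherwise.

**Lemma 3.2.** *Let $f$ be invariant, $0\le f\le e^N$, and $\|f\|_q\le\|f_\sigma\|_q$ for all $q\ge1$. Then, for $0\le\tau\le1$ and $1\le q\le N^{0.05}$,*
$$\|T_\tau f\|_q\le e^{CN^{0.95}}\|T_\tau f_\sigma\|_q.$$

**Lemma 3.3.** *There is an absolute constant $C_1>0$ with the following property. Let $1\le\ell\le k$ and $a,a',c\in[0,N]$. Let $X'$ consist of the first $\ell$ columns of $X\sim\gamma$. Suppose that $A$ is invariant, $\gamma(A)\le e^{-a}$, $\gamma(S)=e^{-c}$, and*
$$\mathbb P(X\in A,\ X'\in S)\ge e^{-c-a'}.$$
*Put $u=u_k(a)$ and $w=u-u_{k-\ell}(a'+C_1\sqrt N)$. If $w\ge u\ell/k$, then $c\ge R_\ell(w)$.*

**Lemma 3.4.** *Let $U,V$ be the squared norms of the first rows of an $r$-correlated pair. If $a+b\le N$, then*
$$\mathbb P\big(U>u_k(a+1),\ V>u_d(b+1)\big)\ge\exp\big(-E_r(a,b)-CN^{3/4}\big).$$

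**Lemma 3.5.** *Fix $k,d,\theta$, and let $(X,Y)$ be $r$-correlated. As $D\to\infty$,*
$$\sup_{A,B}\big|\mathbb P_\theta(A\times B)-\mathbb P(\operatorname{span}X\in A,\ \operatorname{span}Y\in B)\big|\to0.$$

**Proof of Theorem 1.3.** Say that a pair of standard Gaussian matrices, with any joint law, has *type $(r,\eta)$* if
$$\mathbb P(X\in A,\ Y\in B)\le\exp\big(\eta-\min\{E_r(a,b),N\}\big)$$
for all $a,b\ge0$ and all invariant $A,B$ with $\gamma(A)\le e^{-a}$ and $\gamma(B)\le e^{-b}$. It suffices to check this for $a,b\le N$. A pair with $k=0$ has type $(\emptyset,0)$.

*Step 1: appending columns.* Suppose that $(X'',Y'')$ has type $(r'',\eta)$. Let $(X',Y')$ be any pair of standard Gaussian $D\times\ell$ matrices that is independent of $(X'',Y'')$. We show that $X=(X',X'')$ and $Y=(Y',Y'')$ have type $(r,\eta+C\sqrt N)$, where $r=(1,\dots,1,r'')$.

Since $\Lambda_r=\Lambda_{r''}-\frac\ell2\ln(1-x-y)$, for every $w$ we have
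$$J_r(u,v)\le R_\ell(w)+J_{r''}(u-w,v-w).\tag2$$
The sections $A_{X'}$ and $B_{Y'}$ are invariant. For $0\le i\le N$, let
$$S_i=\{X':\lfloor\min(-\ln\gamma(A_{X'}),N)\rfloor=i\},$$
and define $S_j'$ from $B$ in the same way. Conditioning on $(X',Y')$ gives
$$\mathbb P(X\in A,Y\in B)\le\sum_{i,j}\min\{\gamma(S_i),\gamma(S_j')\}\,e^{\eta-\min\{E_{r''}(i,j),N\}}.\tag3$$

Fix $i,j$. Put $u=u_k(a)$, $v=u_d(b)$, $\tilde a=i+1+C_1\sqrt N$, $\tilde b=j+1+C_1\sqrt N$, and
$$w=\max\{u-u_{k-\ell}(\tilde a),\ v-u_{d-\ell}(\tilde b)\}.$$
Assume that the first term is the larger. The other case is identical with the two sides exchanged. Let $c=-\ln\gamma(S_i)$. We may assume $c\le N$, since otherwise the term in (3) is at most $e^{\eta-N}$. We claim that
$$c+J_{r''}(u-w,v-w)\ge J_r(u,v).\tag4$$

Let $w_0=u\ell/k$. By homogeneity, $R_\ell(w_0)+R_{k-\ell}(u-w_0)=a$.

If $w\ge w_0$, then $\tilde a=R_{k-\ell}(u-w)\le a$, so $i<N$. Lemma 3.3 with $a'=i+1$ gives $c\ge R_\ell(w)$, and (4) follows from (2).

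Suppose that $w<w_0$. We have $c\ge a-i-1$: this is trivial for $i=N$, and otherwise follows from $\gamma(A)\ge e^{-c-i-1}$. Thus
$$c\ge a-\tilde a=R_\ell(w_0)+R_{k-\ell}(u-w_0)-R_{k-\ell}(u-w).$$
By Lemma 3.1(2), the left side of (4) is at least $R_\ell(w_0)+J_{r''}(u-w_0,v-w_0)$. Now apply (2) at $w_0$.

Finally,
$$J_{r''}(u-w,v-w)\le E_{r''}(\tilde a,\tilde b)\le E_{r''}(i,j)+C\sqrt N.$$
Together with (4), this bounds each of the $(N+1)^2$ terms of (3) as required.

*Step 2: adding noise.* Suppose that $(\tilde X,Y)$ has type $(\tilde r,\eta)$. Let $0<\tau\le1$ and $X=e^{-\tau}\tilde X+\sqrt{1-e^{-2\tau}}Z$, with $Z$ an independent standard Gaussian matrix. We show that $(X,Y)$ has type $(r,\eta+CN^{0.95})$, where $r=e^{-\tau}\tilde r$.

For $x=\sigma/(1+\sigma)$, set $\lambda_k(\sigma,a)=\frac12(xu_k(a)+k\ln(1-x))$. In these variables,
$$E_r(a,b)=\max_{\sigma,\sigma'\ge0}\Big(\lambda_k(\sigma,a)+\lambda_d(\sigma',b)+\frac12\sum_i\ln(1-\sigma\sigma'r_i^2)\Big).$$
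Fix a maximizer. If $\sigma=0$, then $E_r(a,b)=b$ and there is nothing to prove. Otherwise put $\tilde\sigma=\sigma e^{-2\tau}$. Testing with $(\tilde\sigma,\sigma')$ gives, for every $a_2\ge0$,
$$E_{\tilde r}(a_2,b)\ge E_r(a,b)-\lambda_k(\sigma,a)+\lambda_k(\tilde\sigma,a_2).\tag5$$
By (1) and the definition of $R_k$,
$$\lambda_k(\sigma,a)\le a/q+\ln\|f_\sigma\|_q,\quad\text{with equality if }qx=1-k/u_k(a).\tag6$$
Hence $f=e^{\lambda_k(\sigma,a)}1_A$ satisfies the hypotheses of Lemma 3.2.

The sets $A_j=\{T_\tau1_A\ge e^{-j}\}$ are invariant, and
$$\mathbb P(X\in A,Y\in B)\le e^{-N}+\sum_{j=1}^Ne^{1-j}\,\mathbb P(\tilde X\in A_j,Y\in B).\tag7$$
Fix $j$ and write $\gamma(A_j)=e^{-a_1}$. We may assume $a_1\le N$. Markov's inequality and Lemma 3.2 give
$$\lambda_k(\sigma,a)-j\le a_1/q+\ln\|f_{\tilde\sigma}\|_q+CN^{0.95}$$
for $1\le q\le N^{0.05}$. This extends to all $q\ge1$, because norms increase with $q$ and $a_1/N^{0.05}\le N^{0.95}$.

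Let $a_*=R_k(k(1+\tilde\sigma))$, so that $\lambda_k(\tilde\sigma,a_*)=a_*$, and let $a_2=\max(a_1,a_*)$. If $a_1\ge a_*$, choose the $q\ge1$ that gives equality in (6) for $(\tilde\sigma,a_1)$. Otherwise choose $q=1$. In both cases,
$$\lambda_k(\sigma,a)-j\le\lambda_k(\tilde\sigma,a_2)-(a_2-a_1)+CN^{0.95}.$$
Lemma 3.1(1) and (5) now yield $j+E_{\tilde r}(a_1,b)\ge E_r(a,b)-CN^{0.95}$. Substituting in (7) completes this step.

*Step 3: induction.* Put $\delta=N^{-0.02}$. We prove by induction on $m\ge0$ that every $r$-correlated pair has type $(\bar r,C(m+1)N^{0.95})$ for some $\bar r\in[0,1]^k$ with
$$r_i\le\bar r_i\le\max\{e^\delta r_i,e^{-m\delta}\}.$$
For $m=0$, apply Step 1 with $\ell=k$.

For $m\ge1$, set aside the columns with $r_i>e^{-\delta}$, and let $r''$ list the remaining correlations. The remaining pair arises from an $e^\delta r''$-correlated pair by adding noise for time $\delta$. Apply the induction hypothesis to that pair, then Step 2, and then Step 1. Steps that concern an empty block are skipped.

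Take $m=\lceil\delta^{-1}\ln N\rceil$. Then $|\bar r_i-r_i|\le\delta$, and by Lemma 3.1(3) the total error is at most $CN^{0.97}\ln N+4\delta N\le CN^{0.98}$. Since $E_r(a,b)\le a+b\le N$, the theorem follows. ∎

**Proof of Theorem 1.2.** The set $\{X:\operatorname{span}X\in A\}$ is invariant and has Gaussian measure $\mu(A)$. Part 1 therefore follows from Theorem 1.3 and Lemma 3.5.

For part 2, realize $\mathbb P_\theta$ with a uniform orthonormal frame $e_1,\dots,e_{d+k}$:
$$L_1=\operatorname{span}\{\cos\theta_i\,e_i+\sin\theta_i\,e_{d+i}\}_{i\le k},\qquad L_2=\operatorname{span}\{e_i\}_{i\le d}.\tag8$$
Fix a unit vector $e$, and let $\Pi_L$ denote projection onto $L$. As $D\to\infty$, the variables $\sqrt D\langle e,e_i\rangle$ converge in law to independent standard Gaussians. So $(D|\Pi_{L_1}e|^2,D|\Pi_{L_2}e|^2)$ converges in law to $(U,V)$.

Take the tubes $\{D|\Pi_Le|^2\ge u_k(a+1)\}$ and $\{D|\Pi_Le|^2\ge u_d(b+1)\}$. By Chernoff's bound, their limiting measures are at most $e^{-a-1}$ and $e^{-b-1}$. Lemma 3.4 finishes the proof. ∎

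**Proof of Theorem 1.4.** Let $t=\ln n$. Apply Theorem 1.2 to the finitely many integer pairs $a,b\le t$, and use Lemma 3.1(1). For all sets $A,B$ this gives
$$\mathbb P_\theta(A\times B)\le e^{-E_r(t,t)+Ct^{0.98}}\big(1+n\mu(A)\big)\big(1+n\mu(B)\big).\tag9$$
Fix $(h_1,h_2)$, with buckets $A_j,B_j$, and give label $j$ the weight $\mu(A_j)+\mu(B_j)$. Merge the labels of weight below $1/n$ into groups of weight at most $2/n$, all but one of weight at least $1/n$. Merging can only add collisions, and at most $2n+1$ labels remain. Summing (9) bounds the collision probability by
$$e^{-E_r(t,t)+Ct^{0.98}}\Big(Cn+n^2\sum_j\mu(A_j)\mu(B_j)\Big).$$
The last sum has expectation $p_2\le1/n$, which proves the upper bound.

For the tube scheme, fix $L_1,L_2$, and let $\pi\le1/n$ be the probability that the tubes around one random line contain both. The collision probability is $\pi/(2/n-\pi)\in[n\pi/2,n\pi]$. For independent uniform subspaces, $\mathbb E\pi=n^{-2}$. For subspaces with angles $\theta$, Theorem 1.2(2) gives $\pi\ge\exp(-E_r(t,t)-Ct^{3/4})$. ∎

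## A. Appendix

### A.1. Behavior of the Rate Function

**Proof of Lemma 3.1.** The case $k=0$ is immediate. For $k\ge1$, the objective defining $J_r(u,v)$ tends to $-\infty$ whenever the argument of a logarithm tends to zero. Thus a maximizer $(x,y)$ exists. It stays away from that boundary, locally uniformly in $(u,v,r)$. Consequently $J$ is locally Lipschitz, and its derivative along a line is computed almost everywhere by freezing a maximizer.

Let $\xi,\xi'$ be the first rows of an $r$-correlated pair. Tilt their law by $\exp(\frac12(xU+yV)-\Lambda_r(x,y))$, and call the result $\mathbb Q$. The coordinates remain centered Gaussian and independent across $i$. With $\Delta_i=(1-x)(1-y)-xyr_i^2$,
$$\operatorname{Cov}_{\mathbb Q}(\xi_i,\xi_i')=\frac{r_i}{\Delta_i}\ge0,\qquad\frac1{\operatorname{Var}_{\mathbb Q}\xi_i}=\frac{1-y}{1-y+yr_i^2}-x\in[1-x-y,\,1-x].$$
The symmetric formula holds for $\xi_i'$, with $r_i=0$ for $i>k$. Optimality says that $\mathbb E_{\mathbb Q}U\ge u$, with equality if $x>0$, and likewise for $V$. Therefore
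$$x\le2R_k'(u)\le x+y,\qquad y\le2R_d'(v)\le x+y.\tag{10}$$

Now $\partial_aE_r=x/(2R_k'(u))\in[0,1]$, and similarly for $b$. Also $E_r(0,0)=0$ by (10). Testing with $y=0$ or $x=0$ gives $E_r\ge\max(a,b)$. This proves part 1. Part 2 follows from the upper bounds in (10).

For $u=u_k(a)$, the inequality $(s-1)^2/s\le2(s-1-\ln s)$, valid for $s\ge1$, gives
$$x\sqrt u\le2R_k'(u)\sqrt u\le2\sqrt a.\tag{11}$$
If $xy>0$, then
$$\sum_i|\partial_{r_i}\Lambda_r|=xy\sum_i\operatorname{Cov}_{\mathbb Q}(\xi_i,\xi_i')\le xy\sqrt{uv}\le4\sqrt{ab}.$$
If $xy=0$, the sum vanishes. This proves part 3. ∎

**Proof of Lemma 3.4.** Use the same tilt at $u=u_k(a)$ and $v=u_d(b)$. Its relative entropy is $E_r(a,b)\le N$.

Call $i$ *large* if $\xi_i$ or $\xi_i'$ has $\mathbb Q$-variance above $2\sqrt N$. An index with a coordinate of variance $s\ge2$ contributes at least $(s-1-\ln s)/2\ge s/14$ to the entropy. So there are at most $C\sqrt N$ large indices, and their variances sum to at most $CN$.

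For each large index, require its standardized coordinates to lie in $[1,1+1/N]$. Since their correlation is nonnegative, this has probability at least $1/(CN^2)$. On this event, the large indices move $U$ and $V$ from their means by at most $C$.

The other indices contribute variance at most $4\sqrt N\,\mathbb E_{\mathbb Q}U$ to $U$, and likewise for $V$. By Chebyshev's inequality and independence, the event
$$|U-\mathbb E_{\mathbb Q}U|\le CN^{1/4}\sqrt{\mathbb E_{\mathbb Q}U},\qquad|V-\mathbb E_{\mathbb Q}V|\le CN^{1/4}\sqrt{\mathbb E_{\mathbb Q}V}$$
has $\mathbb Q$-probability at least $\exp(-C\sqrt N\ln N)$.

On this event, (11) gives $\ln(d\mathbb Q/d\mathbb P)\le E_r(a,b)+CN^{3/4}$. Also $U\ge u-CN^{1/4}\sqrt u$, so convexity and (11) give $R_k(U)\ge a-CN^{3/4}$. The same holds for $V$. Hence
$$\mathbb P\big(R_k(U)\ge a-CN^{3/4},\ R_d(V)\ge b-CN^{3/4}\big)\ge e^{-E_r(a,b)-CN^{3/4}}.$$
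Apply this with $a,b$ increased by a sufficiently large multiple of $N^{3/4}$, and with $N$ increased accordingly. Lemma 3.1(1) then gives the claim. ∎

### A.2. Entropy of Invariant Densities Under Noise

Call a probability density $f$, relative to $\gamma$, *regular* if it is invariant and smooth, is bounded above and away from zero, and has bounded derivatives of all orders. Write $\nu=f\gamma$ and $h=\ln f$. The entropy and Fisher information are
$$H=\mathbb E_\nu h,\qquad I=\mathbb E_\nu|\nabla h|^2.$$
Gross's inequality [11] states that $H\le I/2$. Define $\Psi$ on $[0,\infty)$ by
$$\Psi\big(k(s-1)^2/s\big)=\tfrac k2(s-1-\ln s),\qquad s\ge1.$$
Then $H=\Psi(I)$ for the density $f_{s-1}$. Since $\Psi'=s/(2s+2)\in[\frac14,\frac12)$, the function $\Psi$ is convex.

**Lemma A.1.** *Every regular density satisfies $(1-3/\sqrt k)\,H\le\mathbb E_\nu\Psi(|\nabla h|^2)$.*

*Proof.* Let $i,j$ index rows and $\alpha,\beta$ index columns. Subscripts on $h$ denote partial derivatives. Invariance implies that $X^T\nabla h$ is symmetric:
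$$\sum_iX_{i\alpha}h_{i\beta}=\sum_iX_{i\beta}h_{i\alpha}.$$
Apply $\partial_{j\beta}$ and sum over $\beta$. With $K_{ij}=\sum_\beta h_{i\beta,j\beta}$, we obtain
$$(k-1)h_{j\alpha}=\sum_iX_{i\alpha}K_{ij}-\sum_{i,\beta}X_{i\beta}h_{i\alpha,j\beta}.\tag{12}$$

Put $t=|\nabla h|^2$ and $y=|\nabla^2h|^2$. Define $s\ge1$ by $t=k(s-1)^2/s$, and let
$$\omega=\frac1{4+t/k}=\frac s{(s+1)^2},\qquad z=\nabla\omega+\omega\nabla h.$$
Multiply (12) by $\omega h_{j\alpha}$, sum, and integrate using $\mathbb E_\nu X_{i\alpha}\varphi=\mathbb E_\nu(\partial_{i\alpha}\varphi+h_{i\alpha}\varphi)$. The third derivatives of $h$ cancel, leaving
$$(k-1)\mathbb E_\nu\omega t=\mathbb E_\nu\Big[\omega|K|^2-\omega\sum h_{i\alpha,j\beta}h_{i\beta,j\alpha}+\sum K_{ij}z_{i\alpha}h_{j\alpha}-\sum h_{i\alpha,j\beta}z_{i\beta}h_{j\alpha}\Big].$$
We have $|K|^2\le ky$ and $|z||\nabla h|\le\omega(2\sqrt y+t)$. By Cauchy–Schwarz,
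$$(k-1)\mathbb E_\nu\omega t\le(1+5/\sqrt k)\,\mathbb E_\nu\,\omega\big(ky+t\sqrt{ky}\big).$$
The last bracket is concave in $y$. Its tangent at $y=t/s$ gives
$$ky+t\sqrt{ky}\le kt+\tfrac k2(s+1)(y-t/s).$$
Since $\omega(s+1)/2=\Psi'(t)$ and $\omega\le1/4$, it follows that $2\mathbb E_\nu\Psi'(t)(y-t/s)\ge-3I/\sqrt k$. Using $2\Psi'(t)(t+t/s)=t$, we conclude that
$$2\,\mathbb E_\nu\Psi'(t)(t+y)\ge(1-3/\sqrt k)\,I.\tag{13}$$

Now let $f$ evolve under $T_\tau$, which preserves regularity. Then $dH/d\tau=-I$. With $\mathcal L=\Delta-X\cdot\nabla$,
$$\partial_\tau\nabla h=\mathcal L\nabla h-\nabla h+2\nabla^2h\,\nabla h.$$
For any $C^2$ function $\Phi$, integration by parts therefore gives
$$-\frac d{d\tau}\mathbb E_\nu\Phi(\nabla h)=\mathbb E_\nu\Big[\langle\nabla\Phi(\nabla h),\nabla h\rangle+\operatorname{tr}\big(\nabla^2\Phi(\nabla h)(\nabla^2h)^2\big)\Big].\tag{14}$$
The function $\Phi(v)=\Psi(|v|^2)$ is $C^2$, and $\nabla^2\Phi\succeq2\Psi'\operatorname{Id}$. By (13), the right side of (14) is at least $(1-3/\sqrt k)I$. Integrate over $\tau\in[0,\infty)$. ∎

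Because $\Psi$ is convex, Jensen's inequality does not replace $\mathbb E_\nu\Psi(|\nabla h|^2)$ by $\Psi(I)$. A cutoff achieves this when $h$ is concentrated.

**Lemma A.2.** *Let $M\ge2$. If a regular density has $I\le M$ and $\operatorname{Var}_\nu h\le M+M^2/k$, then $H\le\Psi(I)+CM^{6/7}$.*

*Proof.* If $k\le M^{4/7}$, use $H\le I/2\le\Psi(I)+\frac k2\ln(M+2)$.

Otherwise put $\epsilon=M^{-1/7}$. The variance bound gives $\mathbb E_\nu(h-H)_+\le2\epsilon^2M$. Let $\nu_\tau=(T_\tau f)\gamma$ and $h_\tau=\ln T_\tau f$. By (14) with $\Phi(v)=|v|^2$, there is a time $\tau\le\epsilon^2$ at which
$$I(\nu_\tau)\le I,\qquad H(\nu_\tau)\ge H-\epsilon^2M,\qquad\mathbb E_{\nu_\tau}|\nabla^2h_\tau|^2\le M/\epsilon^2.$$
The function $p\mapsto p(\ln p-H)_+$ is convex, so Jensen's inequality gives $\mathbb E_{\nu_\tau}(h_\tau-H)_+\le2\epsilon^2M$. Consequently $\mathbb E_{\nu_\tau}(H-h_\tau)_+\le3\epsilon^2M$.

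Choose a smooth $\chi_0$ with values in $[0,1]$ that equals $1$ on $[0,I+\epsilon M]$, vanishes beyond $I+2\epsilon M$, and has $|\chi_0'|\le2/(\epsilon M)$. Put
$$\chi=\chi_0(|\nabla h_\tau|^2),\qquad Z=\mathbb E_{\nu_\tau}\chi^2,\qquad\nu'=\chi^2\nu_\tau/Z.$$
The measure $\nu'$ is invariant, and $Z\ge\epsilon/2$ by Markov's inequality. Its entropy relative to $\nu_\tau$ is nonnegative, so
$$H(\nu')\ge\mathbb E_{\nu'}h_\tau\ge H-6\epsilon M.$$

The logarithmic gradient of its density is $\nabla h_\tau+g$, where $g=2\nabla\chi/\chi$. The Hessian bound gives
$$\mathbb E_{\nu'}|g|^2=\frac4Z\,\mathbb E_{\nu_\tau}|\nabla\chi|^2\le C\epsilon^{-5}=C\epsilon^2M.$$
Since $|\nabla h_\tau|^2\le I+2\epsilon M$ on the support of $\nu'$,
$$\mathbb E_{\nu'}\Psi(|\nabla h_\tau+g|^2)\le\Psi(I)+C\epsilon M.$$

Lemma A.1 applies to $\nu'$: add a constant to its density, normalize, and let the constant tend to zero using dominated convergence. Finally, $H(\nu')\le CM$ by Gross's inequality, and $1/\sqrt k\le\epsilon^2$. Thus $H(\nu')\le\Psi(I)+C\epsilon M$, which proves the lemma. ∎

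**Proof of Lemma 3.2.** Let $g_\tau=T_\tau(1+f)/2$, $\sigma_\tau=\sigma e^{-2\tau}$ and $M=6N^{1.1}$. Let $\Delta=CM^{6/7}$ be the error term in Lemma A.2. On the region $0\le\tau\le1$, $1\le q<1+1/\sigma_\tau$, consider
$$m(\tau,q)=\ln\|g_\tau\|_q-\ln\|f_{\sigma_\tau}\|_q-N^{0.9}q-\Delta\tau.$$
Since $\Delta\le CN^{0.95}$, it suffices to prove $m\le0$.

The function $m$ is continuous. It is negative when $\tau=0$ or $q=1$, and tends to $-\infty$ at the upper limit of $q$. If it is ever positive, it therefore has a positive maximum at which
$$\partial_qm=0,\qquad\partial_q^2m\le0,\qquad\partial_\tau m\ge0.$$
At this point $q\le N^{0.1}$ and $\|g_\tau\|_q\ge1$.

Let $H,I,\mathcal V$ be the entropy, Fisher information and variance of the log-density for the regular density proportional to $g_\tau^q$. Then $H\le qN\le N^{1.1}$. Direct differentiation gives
$$\partial_q\ln\|g_\tau\|_q=\frac H{q^2},\qquad\partial_qH=\frac{\mathcal V}q,\qquad\partial_\tau\ln\|g_\tau\|_q=-\frac{q-1}{q^2}I.$$
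The same identities hold for $f_{\sigma_\tau}$, with quantities $H_0,I_0,\mathcal V_0$. The three conditions at the maximum therefore imply
$$H>H_0,\qquad\mathcal V\le\mathcal V_0+2(H-H_0),\qquad I\le I_0-4\Delta.$$

The density proportional to $f_{\sigma_\tau}^q$ is $f_{s-1}$ for some $s>1$. Hence
$$H_0=\Psi(I_0),\qquad I_0\le4H_0\le4N^{1.1},\qquad\mathcal V_0=\tfrac k2(s-1)^2\le I_0+I_0^2/k.$$
So $I\le M$ and $\mathcal V\le M+M^2/k$. Lemma A.2 and $\Psi'\ge1/4$ give $H\le\Psi(I)+\Delta\le\Psi(I_0)=H_0$, a contradiction. ∎

### A.3. Sections of Invariant Sets

**Proof of Lemma 3.3.** If $\ell=k$, then $w<u$ and there is nothing to prove. Let $k'=k-\ell\ge1$.

*A comparison function.* For $c,a\ge0$, write $p=u_\ell(c)$ and $u=u_k(a)$, and set
$$G(c,a)=\begin{cases}a,&p/\ell\le u/k,\\ c+R_{k'}(u-p),&p/\ell\ge u/k.\end{cases}$$
In the second region, with $c,a>0$, its partial derivatives are
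$$G_1=1-\frac{R_{k'}'(u-p)}{R_\ell'(p)},\qquad G_2=\frac{R_{k'}'(u-p)}{R_k'(u)}.$$
They lie in $[0,1]$ and equal $(0,1)$ on the common boundary. Thus $G$ is $C^1$ on $(0,\infty)^2$, and is nondecreasing and $1$-Lipschitz in each variable.

Define the nondecreasing function
$$\Gamma(\zeta)=\frac\ell2\ln\frac\ell{k\zeta}+\frac{k'}2\ln\frac{k'}{k(1-\zeta)}\quad(\ell/k\le\zeta\le1),$$
and put $\Gamma(\zeta)=0$ for $\zeta\le\ell/k$. Wherever $G_1G_2>0$, substitution gives
$$\frac{(1-G_1)(1-G_2)}{G_1G_2}=\frac pu,\qquad G(c,a)-a=\Gamma(p/u).\tag{15}$$

Let $\Xi$ be a uniform $k\times\ell$ matrix with orthonormal columns. For a fixed nonzero $v\in\mathbb R^{D\times k}$, the ratio $\zeta=|v\Xi|^2/|v|^2$ is a convex combination of $\operatorname{Beta}(\ell/2,k'/2)$ variables. Such a variable $\beta$ satisfies $\mathbb E(1-\lambda\beta)^{-k/2}=(1-\lambda)^{-\ell/2}$ for $0\le\lambda<1$. Jensen's and Markov's inequalities, optimized over $\lambda$, give
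$$\mathbb P(\Gamma(\zeta)\ge t)\le e^{-t}.\tag{16}$$

*The conditioned process.* Write $\mathbb P(X\in A,X'\in S)=e^{-K}$, so that $K\le c+a'\le2N$. We will prove
$$K\ge G(c,a)-C\sqrt N.\tag{17}$$
Let $(W_\tau)_{0\le\tau\le1}$ be Brownian motion in $\mathbb R^{D\times k}$, independent of $\Xi$. Put $\mathcal E=\{W_1\in A,\ W_1\Xi\in S\}$. Invariance gives $\mathbb P(\mathcal E\mid\Xi)=e^{-K}$. Let $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$, and define
$$e^{F^0_\tau}=e^K\mathbb P(\mathcal E\mid W_\tau,\Xi),\qquad e^{F^1_\tau}=e^K\mathbb P(\mathcal E\mid W_\tau\Xi),\qquad e^{F^2_\tau}=e^K\mathbb P(\mathcal E\mid W_\tau).$$
These are the density processes of $\mathbb Q$ in the filtrations of $(W,\Xi)$, of $W\Xi$ and of $W$. Each $F^i$ starts at $0$ and is at most $K$. For fixed $\Xi$ and $\tau<1$, each $e^{F^i}$ is a positive solution of the backward heat equation in $W_\tau$.

Let $v_i$ be the gradient of $F^i$ in $W_\tau$. Then $v_1=v_1\Xi\Xi^T$, and $v_2$ depends only on $(\tau,W_\tau)$. By Girsanov's theorem, $dW=v_0\,d\tau+d\tilde W$ for a $\mathbb Q$-Brownian motion $\tilde W$. Itô's formula gives
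$$dF^i=\langle v_i,d\tilde W\rangle+\big(\langle v_i,v_0\rangle-\tfrac12|v_i|^2\big)d\tau.$$
The entropy formula [14], applied in each of the three filtrations, gives
$$\mathbb E_{\mathbb Q}\int_0^1|v_i|^2d\tau=2\,\mathbb E_{\mathbb Q}F^i_1\le2K.$$

Let $\bar F^i$ be the drift part of $F^i$, and let $L=C\sqrt N$ with $C$ large. With $\mathbb Q$-probability at least $3/4$, all of the following hold:
$$\sup_{i,\tau}|F^i_\tau-\bar F^i_\tau|\le L,\qquad\inf_\tau\min(F^1_\tau,F^2_\tau)>-L,\qquad F^1_1\ge c-L,\qquad F^2_1\ge a-L.\tag{18}$$
The first follows from Doob's inequality. For the second, a density process reaches $e^{-L}$ with $\mathbb Q$-probability at most $e^{-L}$. The last two each fail with probability at most $e^{-L}$, because the terminal densities are supported on $S$ and on $A$.

*A pathwise estimate.* On the event (18), put
$$Z_\tau=\bar F^0_\tau-G(\bar F^1_\tau+2L,\ \bar F^2_\tau+2L).$$
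Then $Z_0\ge-4L$, and almost everywhere
$$2Z'=|v_0-G_1v_1-G_2v_2|^2+G_1(1-G_1)|v_1|^2+G_2(1-G_2)|v_2|^2-2G_1G_2\langle v_1,v_2\rangle.$$
In particular, $Z'\ge-|v_1||v_2|$.

Let $\zeta_\tau=|v_2\Xi|^2/|v_2|^2$, with value $0$ if $v_2=0$. Then $\langle v_1,v_2\rangle\le\sqrt{\zeta_\tau}|v_1||v_2|$. By (15), $Z'<0$ forces $G_1G_2>0$ and $\zeta_\tau>p/u$, where $p,u$ are evaluated at the current arguments of $G$. In that case,
$$\Gamma(\zeta_\tau)\ge G-(\bar F^2_\tau+2L)\ge F^0_\tau-F^2_\tau-Z_\tau-4L.$$
Thus, while $Z\le-5L$, it can decrease only on the event
$$\mathcal B_\tau=\big\{F^0_\tau-F^2_\tau+L\le\min(\Gamma(\zeta_\tau),K+2L)\big\}.$$

Given $W_\tau$, the $\mathbb Q$-law of $\Xi$ has density $e^{F^0_\tau-F^2_\tau}$ relative to the uniform law. Hence (16) implies
$$\mathbb Q(\mathcal B_\tau\mid W_\tau)\le e^{-L}\,\mathbb E_\Xi\,e^{\min(\Gamma(\zeta_\tau),K+2L)}\le e^{-L}(1+K+2L).$$
Since $v_2$ is determined by $W_\tau$, Cauchy–Schwarz yields
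$$\mathbb E_{\mathbb Q}\int_0^1|v_1||v_2|1_{\mathcal B_\tau}\,d\tau\le2K\sqrt{e^{-L}(1+K+2L)}\le L/4.$$
So some path satisfies (18) and makes this integral at most $L$. On that path $Z_1\ge-6L$. By (18) and the monotonicity of $G$, we also have $Z_1\le K+L-G(c,a)$. This proves (17).

*Conclusion.* By (17), $a'\ge G(c,a)-c-C\sqrt N$. The function $c\mapsto G(c,a)-c$ is nonincreasing. Since $w\ge u\ell/k$, its value at $c=R_\ell(w)$ is $R_{k'}(u-w)=a'+C_1\sqrt N$. If $C_1>C$, this rules out $c<R_\ell(w)$. ∎

### A.4. Prescribed Principal Angles as $D$ Grows

**Proof of Lemma 3.5.** Order the angles increasingly, and let $\Theta$ be the principal angles between $\operatorname{span}X$ and $\operatorname{span}Y$. By rotation invariance, the conditional law of the two spans given $\Theta$ is $\mathbb P_\Theta$. By the law of large numbers, $\Theta\to\theta$ in probability. Moreover, $\Theta_i=0$ whenever $\theta_i=0$.

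It therefore suffices to show that $\sup_{A,B}|\mathbb P_\theta(A\times B)-\mathbb P_{\theta'}(A\times B)|\to0$ when $D\to\infty$ and $\theta'\to\theta$ with the zero angles held fixed.

Use (8) and change one angle at a time. Condition on all frame vectors except $e_i$ and $e_{d+i}$. The two events then become events about two unit vectors at angle $\theta_i'$ in $\mathbb R^m$, where $m=D-d-k+2$.

By the Funk–Hecke and Laplace formulas, the corresponding averaging operator acts on spherical harmonics of degree $j$ with eigenvalue
$$\mathbb E\big(\cos\theta_i'+\sqrt{-1}\,\xi\sin\theta_i'\big)^j,$$
where $\xi$ is one coordinate of a uniform point on $S^{m-2}$. Now $\xi\to0$ in probability, and $|z^j-r_i^j|\le|z-r_i|/(1-r_i)$ whenever $|z|\le1$ and $r_i<1$. So the eigenvalues for both $\theta_i'$ and $\theta_i$ converge to $r_i^j$, uniformly in $j$. The two operators therefore differ by $o(1)$ in norm on $L^2$, which proves the lemma. ∎
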